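# Curvature limits of the weighted nonlocal Laplacian at extremely low labeling rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few labels, and how small a weight $\mu$, the weighted nonlocal Laplacian (WNLL) tolerates as a classifier. The data are $n$ uniform samples of a closed manifold of dimension $k\ge2$, and the bandwidth $\delta\to0$ satisfies $n\delta^{k+4}\to\infty$. The $m$ random labels are divided equally between two separated classes, in a regime where the solution flattens to zero. Its sign still converges to a nonconstant classifier if $\mu\gg\delta^4n/m$ and $m\gg\delta^{4-k}$ ($m\gg\log(1/\delta)$ when $k=4$). If either inequality is reversed, then on an explicit example the curvature at the labels sends almost all the data to one class. In particular, with finitely many labels the usual weight $n/m$ gives a nonconstant classifier on every such manifold of dimension 2 or 3, while in each dimension $k\ge4$ there is an example on which no weight does.

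## 1 Introduction

This paper concerns the WNLL of Shi, Osher and Zhu [13] when labels are extremely sparse. Let $P$ be a cloud of $n$ unlabeled points on a $k$-dimensional manifold, and let $S$ be a set of $m$ points with labels $b(s)$. The graph Laplacian [16] extends the labels harmonically, but at low labeling rates the extension is nearly constant [12]. WNLL strengthens the edges at the labeled points by a weight $\mu$, usually $n/m$. It solves, for $x\in P$,

$$\sum_{y\in P}R\Big(\frac{|x-y|^2}{4\delta^2}\Big)\big(u_\delta(x)-u_\delta(y)\big)+\mu\sum_{s\in S}K\Big(\frac{|x-s|^2}{4\delta^2}\Big)\big(u_\delta(x)-b(s)\big)=0. \tag{1.1}$$

Shi, Wang and Osher [14] obtained a uniform $O(\delta)$ error estimate for (1.1). They assume that the second kernel sum dominates the first throughout the labeled region, which forces

$$m\gtrsim\delta^{-k},\qquad \mu\gtrsim n/m. \tag{1.2}$$

Calder and Slepčev [5] showed that WNLL degenerates to a constant when $m$ is fixed. For $\mu=1$, under restrictions on the bandwidth, Calder, Slepčev and Thorpe [6] located the onset of this degeneracy at $m/n\asymp\delta^2$.

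These results describe the values of $u_\delta$. A classifier uses only its sign, which may remain informative when $u_\delta\to0$. Calder, Cook, Thorpe and Slepčev [4] argued heuristically that a degenerate solution is a Poisson potential plus a shift, the degree-weighted mean of the labels. The continuum limit of their Poisson learning algorithm was established in [2]. For uniform data, as in [14], and balanced labels, the shift vanishes to leading order. We compute what remains of it and find that it is a curvature term. As a result, a nonconstant classifier survives when both requirements in (1.2) are lowered by almost a factor $\delta^4$, and in general no further.

### 1.1 Main Result

We use the model problem of [14] with two classes.

**Assumption 1.**

- *Manifold.* $\mathcal M\subset\mathbb R^d$ is smooth, closed and connected, of dimension $k\ge2$ and volume 1. The classes $\mathcal D_+,\mathcal D_-\subset\mathcal M$ are disjoint compact smooth $k$-dimensional domains, and $b=\pm1$ on $\mathcal D_\pm$.
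- *Kernels.* $R,K\in C^2([0,\infty))$ are nonnegative and positive at $0$. The kernel $R$ vanishes on $[1,\infty)$, and $K$ has compact support.
- *Point cloud.* All points are independent. Those of $P$ are uniform on $\mathcal M$. Half of $S=\{s_1,\dots,s_m\}$ is uniform on $\mathcal D_+$ and half on $\mathcal D_-$.
- *Limit.* $\delta\to0$, and $n$, $m$, $\mu>0$ are arbitrary functions of $\delta$ with $n\delta^{k+4}\to\infty$.

This includes the kernels of [14] and the choice $K=R$. The sample size condition is weaker than the condition $n\delta^{2k+6}\gtrsim\log n$ used in the proof in [14].

Put $\theta=\mu/(n\delta^k)$, and define two scales:

$$\tau=\frac{\delta^2n}{\mu}+\begin{cases}\delta^{2-k},&k\ne2,\\ \log(1/\delta),&k=2,\end{cases}\qquad\quad \Lambda=\frac{\delta^4n}{\mu}+\begin{cases}\delta^{4-k},&k\ne4,\\ \log(1/\delta),&k=4.\end{cases}$$

They satisfy $1+\Lambda=o(\tau)$ and $\delta^2\tau\le C(1+\Lambda)$. The constants $c,C>0$ never depend on $\delta,n,m,\mu$.

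Let $\mathrm{II}$ be the second fundamental form of $\mathcal M$. The scalar curvature and a second invariant are

$$\mathrm{Scal}=|\operatorname{tr}\mathrm{II}|^2-|\mathrm{II}|^2,\qquad Q=|\operatorname{tr}\mathrm{II}|^2+2|\mathrm{II}|^2 .$$

Let $G(x,y)$ be the mean-zero Green's function of $-\Delta_{\mathcal M}$, and write $G$ also for its integral operator. Let $\Gamma$ be the fundamental solution of $-\Delta$ on $\mathbb R^k$. Set $G_{\rm reg}(s)=\lim_{x\to s}\big(G(x,s)-\Gamma(|x-s|)\big)$ for $k\le3$, and $G_{\rm reg}=0$ for $k\ge4$. With $b_j=b(s_j)$, define

$$W_S(x)=\frac1m\sum_jb_jG(x,s_j)-\frac1{m^2}\sum_{i\ne j}b_jG(s_i,s_j)-\frac1{m^2}\sum_jb_jG_{\rm reg}(s_j).$$

If $\nu_\pm$ are the uniform probability densities on $\mathcal D_\pm$, its population version is

$$W_\infty=\tfrac12G(\nu_+-\nu_-)-\tfrac14\big\langle G(\nu_+-\nu_-),\nu_++\nu_-\big\rangle .$$

**Theorem 1.1.** *Suppose that Assumption 1 holds and $m=o(\tau)$. Then $\frac1n\sum_P|u_\delta|\to0$, and the following statements hold. All limits are in probability.*

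*(a) Suppose $\mathrm{Scal}(x_+)<\mathrm{Scal}(x_-)$ and $Q(x_+)=Q(x_-)$, and let $\mathcal D_\pm$ lie in sufficiently small neighborhoods of $x_\pm$, independent of $\delta,n,m,\mu$. If $m=o(\Lambda)$, the fraction of $P$ on which $u_\delta>0$ tends to one.*

*(b) Suppose $\Lambda=o(m)$. Let $W=W_S$ if $m$ is fixed, and $W=W_\infty$ if $m\to\infty$. Then $\{W>0\}$ and $\{W<0\}$ have positive volume. The fraction of $P$ on which $W\ne0$ and $\operatorname{sign}u_\delta\ne\operatorname{sign}W$ tends to zero.*

*(c) If $k=4$, $\mu\ge n\delta^4$ and $m=o(\log(1/\delta))$, the conclusion of (a) holds whenever $\max_{\mathcal D_+}\mathrm{Scal}<\min_{\mathcal D_-}\mathrm{Scal}$.*

The hypothesis of (a) is met in every dimension. Take the torus of revolution in $\mathbb R^3$ with radii 2 and 1. Its principal curvatures are $(1,-1)$ on the inner equator and $(1,\frac13)$ on the outer equator. So $\mathrm{Scal}$ equals $-2$ and $\frac23$ there, while $Q=4$ on both. For $k\ge3$, take the product with a round sphere $\mathbb S^{k-2}$, which adds constants to both invariants. Finally, rescale to volume 1. On this manifold the inner class takes almost all the data, including the data lying in the outer class.

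The condition $m\gg\Lambda$ in (b) consists of $\mu\gg\delta^4n/m$ and a condition on $m$ alone. With the usual weight the first is automatic, and Theorem 1.1 gives the following thresholds.

| Dimension | Labels needed for a nonconstant classifier on every $\mathcal M$ |
|---|---|
| $k=2,3$ | one per class |
| $k=4$ | threshold $m\asymp\log(1/\delta)$ |
| $k\ge5$ | threshold $m\asymp\delta^{4-k}$ |

By (a), no other weight lowers these thresholds.

To explain the mechanism, normalize the kernels by $J(t)=R(t/4)/\sigma$ and $N(t)=K(t/4)/\sigma$, where $\sigma=\frac1{2k}\int_{\mathbb R^k}R(|v|^2/4)|v|^2dv$. Put $J_\delta(x,y)=\delta^{-k}J(|x-y|^2/\delta^2)$ and

$$Lg(x)=\delta^{-2}\int_{\mathcal M}J_\delta(x,y)\big(g(x)-g(y)\big)dy,\qquad V_s(x)=\theta\delta^{-2}N\big(|x-s|^2/\delta^2\big).$$

We call $\tau(s)=\int_{\mathcal M}(L+V_s)^{-1}1$ the *resistance* of a label at $s$. Labels of lower resistance have more influence. Theorem 1.1 follows from an expansion of the resistance (Theorem 1.2) and an expansion of the solution (Theorem 1.3).

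**Theorem 1.2.** *Let $\mathcal M,R,K$ satisfy Assumption 1. There are numbers $\tau_0\asymp\tau$, $\alpha\asymp\Lambda$ and $\beta=O(\Lambda)$, independent of $s$, such that uniformly in $s\in\mathcal M$ and $\theta>0$,*

$$\tau(s)=\tau_0+G_{\rm reg}(s)+\alpha\,\mathrm{Scal}(s)+\beta\,Q(s)+o(1+\Lambda).$$

*Here $\tau_0$ and $\alpha$ are positive. If $k=4$ and $\theta\ge1$, then $\alpha=\frac{\log(1/\delta)}{48\pi^2}+O(1)$ and $\beta=O(1)$.*

**Theorem 1.3.** *Suppose that Assumption 1 holds and $m=o(\tau)$. Put $\kappa_S=\frac1m\sum_jb_j\,(\alpha\,\mathrm{Scal}+\beta Q)(s_j)$. Then*

$$\frac1n\sum_{x\in P}\big|\tau_0u_\delta(x)-mW_S(x)+\kappa_S\big|=o_P(m+\Lambda).$$

Theorem 1.2 has relatives in other settings. The leading, degree-determined term of graph resistance is due to von Luxburg, Radl and Hein [15]. Regular parts of Green's functions appear in the asymptotics of small traps [7]. Scalar curvature appears in the capacity of small geodesic balls [9], and $\mathrm{II}$ in the volume of small extrinsic balls [10]. The switch from a global to a local term as the dimension grows is familiar from the Yamabe problem [11].

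Sections 2 and 3 prove Theorems 1.2 and 1.3, and Section 3 ends with the deduction of Theorem 1.1. The technical theorems used there are proved in Sections 4 and 5. Section 6 discusses the scope of the results.

## 2 Resistance of a Label (Theorem 1.2)

We begin with notation. Write $\Pi g=g-\int g$, $\mathcal E(g)=\langle Lg,g\rangle$ and $D(x)=\int J_\delta(x,y)dy$. On $\mathbb R^k$, we abbreviate $J(|v|^2)$ and $N(|v|^2)$ to $J$ and $N$, and set $L_0g(z)=\int J(|v|^2)(g(z)-g(z+v))dv$.

We use the standard bounds $|G(x,y)|\le C(1+|\Gamma(|x-y|)|)$ and $|\nabla_xG(x,y)|\le C|x-y|^{1-k}$ [1, Ch. 4]. We also use the consistency estimate

$$|Lg+\Delta_{\mathcal M} g|\le C\delta\|g\|_{C^3}, \tag{2.1}$$

where the norm may be taken on a $C\delta$-neighborhood of the point [14, Theorem 3.1].

Let $g^\flat$ be the average of $g$ against a smooth normalized bump of radius $c\delta$, as in [3]. For small $c$ we have $J_\delta\ge c\delta^{-k}$ on the support of the bump. The Cauchy–Schwarz inequality then gives $\|\nabla g^\flat\|_2^2+\delta^{-2}\|g-g^\flat\|_2^2\le C\mathcal E(g)$. Splitting $g=g^\flat+(g-g^\flat)$, we obtain

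$$\|\Pi g\|_2^2\le C\mathcal E(g),\qquad \langle\nu,\Pi g\rangle^2\le C\big(\langle\nu,G\nu\rangle+\delta^2\|\nu\|_2^2\big)\mathcal E(g)\quad(\nu\in L^2). \tag{2.2}$$

With $r(x)=|x-s|+\delta$, the same splitting and Hardy's inequality give

$$\|r^{-1}\Pi g\|_2^2\le C\mathcal E(g)\qquad(k\ge3). \tag{2.3}$$

On $L^1$ and $L^2$, the operator $L$ is an invertible multiplication plus a compact operator, and its kernel consists of the constants. Hence there is a bounded operator $\mathcal G$ with $L\mathcal G=\mathcal GL=\Pi$ and $\mathcal G1=0$.

**Coordinates.** Near $s$, write $\mathcal M$ as a graph $s+(\xi,\eta(\xi))$ over its tangent space. Reparametrize each ray so that the point $X(z)$ with coordinate $z$ satisfies $|X(z)-s|=|z|$. Since $z=\xi\,(1+|\eta|^2/|\xi|^2)^{1/2}$, we have

$$\xi=z+\xi_3(z)+O(|z|^4),\qquad \xi_3(z)=-\frac{|\mathrm{II}(z,z)|^2}{8|z|^2}\,z,\qquad \eta=\tfrac12\mathrm{II}(z,z)+O(|z|^3). \tag{2.4}$$

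The remainders are smooth in polar coordinates, so these expansions may be differentiated. The volume density is $j=1+j_2+O(|z|^3)$, where

$$j_2(z)=\frac12\sum_i|\mathrm{II}(z,e_i)|^2-\frac{k+2}{8}\,\frac{|\mathrm{II}(z,z)|^2}{|z|^2}.$$

Fix a small $\rho>0$ such that all these charts extend to $|z|\le4\rho$. Let $\chi$ be a smooth radial cutoff, equal to 1 for $|z|\le\rho$ and to 0 for $|z|\ge2\rho$.

Call a radial function $f$ on $\mathbb R^k$ *admissible* if it is supported in a fixed ball, $\int f=1$, and $\|f\|_2\le C$. Fix a smooth radial bump $\zeta$ of mass one supported in the unit ball. The next two theorems are proved in Section 4.

**Theorem 2.1.** *For admissible $f$, the equation $L_0U=f$ has a radial solution $U=\Gamma*\zeta+w$ with $\|(1+|z|)^lw\|_2\le C_l$ for every $l$.*

*For each $\theta>0$ there are an admissible $f$, with bounds independent of $\theta$, and a number $t$ such that*

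$$f=\theta N\,(t-U),\qquad t=\Big(\theta\int N\Big)^{-1}+O(1),\qquad\int\frac{f^2}{\theta N}\le C(1+1/\theta).$$

*If $k\ge3$, then $t\asymp1+1/\theta$.*

Put $f_\delta(z)=\delta^{-k}f(z/\delta)$ and $U_\delta(z)=\delta^{2-k}U(z/\delta)$. When $k=2$, add $\frac1{2\pi}\log(1/\delta)$ to $U_\delta$. Using the chart at $s$, define functions on $\mathcal M$ by

$$\Phi_s=\chi U_\delta,\qquad \mathcal R_s=1+L\Phi_s-f_\delta,\qquad \Phi_s^0=\chi\Gamma,\qquad \mathcal R_s^0=1-\Delta_{\mathcal M}\Phi_s^0\ \text{ on }\mathcal M\setminus\{s\}.$$

**Theorem 2.2.** *Uniformly in $s$ and in admissible $f$, the following hold.*

1. *$\Phi_s\to\Phi_s^0$ and $\mathcal R_s\to\mathcal R^0_s$ in $L^1$, and also in $L^2$ if $k\le3$.*
2. *$\int\mathcal R_s=O(\delta^2)$ and $\|r\mathcal R_s\|_2^2\le C\int r^{6-2k}$.*
3. *$G(\cdot,s)=\Pi\Phi^0_s-G\mathcal R_s^0$.*
4. *$\mathcal G\to G$ in operator norm on $L^1$ and on $L^2$.*

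We now prove Theorem 1.2. Take $f$ and $t$ from the second part of Theorem 2.1. Set $\tau_0=\delta^{2-k}t$, again adding $\frac1{2\pi}\log(1/\delta)$ when $k=2$. Then $\tau_0\asymp\tau$ and $f_\delta=V_s(\tau_0-U_\delta)$. We drop the subscript $s$.

**Step 1: an exact formula.** Let $A=L+V$ and

$$\|g\|_*^2=\langle g,A^{-1}g\rangle=\sup_\psi\big(2\langle g,\psi\rangle-\langle A\psi,\psi\rangle\big),$$

so that $\tau(s)=\|1\|_*^2$. For $\nu=V/\int V$ we have $\langle\nu,\psi\rangle^2\le C\tau\int V\psi^2$. Together with (2.2), this gives $(\int\psi)^2\le C\tau\langle A\psi,\psi\rangle$. Therefore

$$\tau(s)\le C\tau,\qquad \|\mathcal R-\Pi\mathcal R\|_*^2\le C\delta^4\tau\le C\delta^2(1+\Lambda). \tag{2.5}$$

Since $A(\tau_0-\Phi)=1-\mathcal R$, expanding $\langle1,A^{-1}1\rangle$ yields

$$\tau(s)=\tau_0-\tau_0\int f_\delta(j-1)\,dz-\int\Phi-\langle\Phi,\mathcal R\rangle+\|\mathcal R\|_*^2. \tag{2.6}$$

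**Step 2: rotational averages.** Let brackets denote averaging over simultaneous orthogonal transformations of the arguments, and put $q=Q/(k(k+2))$. The average of $|\mathrm{II}(a,a')|^2$ is an invariant biquadratic form, so it is a combination of $(a\cdot a')^2$ and $|a\wedge a'|^2$. Setting $a=a'$ and taking the double trace determine the coefficients:

$$\big[|\mathrm{II}(a,a')|^2\big]=q\,(a\cdot a')^2+\frac13\Big(q-\frac{\mathrm{Scal}}{k(k-1)}\Big)|a\wedge a'|^2,\qquad [j_2]=\frac{Q-4\,\mathrm{Scal}}{24k}|z|^2. \tag{2.7}$$

Consequently

$$\Theta:=-\int\frac{f_\delta^2}{V}(j-1)\,dz=\delta^{4-k}\,\frac{4\,\mathrm{Scal}-Q}{24k}\,I+o(\Lambda),\qquad I=\int\frac{|z|^2f^2}{\theta N}. \tag{2.8}$$

We have $c/\theta\le I\le C(1+1/\theta)$. The lower bound holds because $\|f\|_2\le C$ keeps half of the mass of $f$ outside a fixed small ball.

**Step 3: $k\le3$.** Since $A\ge L$, Theorem 2.2 gives

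$$\|\Pi\mathcal R\|_*^2\le\langle\mathcal R,\mathcal G\mathcal R\rangle=\langle\mathcal R^0,G\mathcal R^0\rangle+o(1).$$

For the reverse inequality we may argue along a sequence $s\to s_0$. If $\psi$ is smooth and vanishes near $s_0$, then $V\psi=0$ eventually. Hence

$$\liminf\|\Pi\mathcal R\|_*^2\ge2\langle\mathcal R^0_{s_0},\psi\rangle-\|\nabla\psi\|_2^2 .$$

Such functions are dense in $H^1$ because $k\ge2$, and $\int\mathcal R^0_{s_0}=0$. So the two bounds match. By (2.5), the last three terms of (2.6) equal

$$-\int\Phi^0-\langle\Phi^0,\mathcal R^0\rangle+\langle\mathcal R^0,G\mathcal R^0\rangle+o(1+\Lambda).$$

The function $G\mathcal R^0\in H^2$ is continuous. Part 3 of Theorem 2.2 therefore shows that $G_{\rm reg}(s)$ exists and equals $-\int\Phi^0-\langle G(\cdot,s),\mathcal R^0\rangle$. Using part 3 once more, we see that this is the main term just displayed.

Finally, $\tau_0f_\delta=f_\delta^2/V+f_\delta U_\delta$ and $\delta^2\int|f_\delta U_\delta|=o(1)$. So the second term of (2.6) is $\Theta+o(1)$. The theorem holds with

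$$\alpha=\frac{\delta^{4-k}(I+1)}{6k},\qquad\beta=-\frac{\delta^{4-k}I}{24k}.$$

Adding 1 to $I$ changes $\alpha$ by $o(1)$ and ensures that $\alpha\asymp\Lambda$.

**Step 4: $k\ge4$.** By (2.3), (2.5) and Theorem 2.2,

$$\|\mathcal R\|_*^2\le C\int r^{6-2k}+o(\Lambda)=o(\Lambda).$$

Also $\int\Phi=O(1)$ and $\langle\Phi,\mathcal R\rangle=\int\Phi+\mathcal E(\Phi)-\int f_\delta U_\delta\,j\,dz$. Thus (2.6) becomes

$$\tau(s)=\tau_0+\Theta-\Big(\mathcal E(\Phi)-\delta^{2-k}\int fU\Big)+o(\Lambda). \tag{2.9}$$

By Plancherel's theorem, $\int fU=\frac12\iint J(|z-z'|^2)(U(z)-U(z'))^2$. Rescale $\mathcal E(\Phi)$ by $\delta$, and restrict both energies to

$$\Sigma=\{(z,z'):\ |z|,|z'|\le\rho/\delta,\ |z-z'|\le3\}.$$

The discarded pairs contribute $O(1)$ to (2.9). On $\Sigma$, (2.4) gives

$$\delta^{-2}|X(\delta z)-X(\delta z')|^2=|z-z'|^2+\delta^2p+O\big(\delta^3(1+|z|)^3\big),$$

where

$$p=2(z-z')\cdot\big(\xi_3(z)-\xi_3(z')\big)+\tfrac14|\mathrm{II}(z-z',z+z')|^2 .$$

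The decay in Theorem 2.1 implies

$$\iint_\Sigma(1+|z|)^l\big(U(z)-U(z')\big)^2\le C_l+C_l\int_1^{\rho/\delta}x^{\,l+1-k}\,dx. \tag{2.10}$$

Since $J\in C^2$, we may expand the kernel. By (2.10) with $l=3$, the bracket in (2.9) is

$$\frac{\delta^{4-k}}2\iint_\Sigma\Big(J'p+J\,\big(j_2(z)+j_2(z')\big)\Big)\big(U(z)-U(z')\big)^2+o(\Lambda), \tag{2.11}$$

where $J$ and $J'$ are evaluated at $|z-z'|^2$. As $U$ is radial, we may replace $p$ and $j_2$ by their averages. From (2.7),

$$[p]=\frac q4\Big((z\cdot z')|z-z'|^2-\frac23|z\wedge z'|^2\Big)-\frac{\mathrm{Scal}}{3k(k-1)}|z\wedge z'|^2 .$$

Fix $|z|$ and $|z'|$, and let $\vartheta$ be the angle between $z$ and $z'$. Then $\partial_\vartheta J=2|z||z'|\sin\vartheta\,J'$. Integration by parts against $\sin^{k-2}\vartheta\,d\vartheta$ replaces $J'|z\wedge z'|^2$ by $-\frac{k-1}2J\,z\cdot z'$. The first factor of the integrand in (2.11) thus becomes $-\frac{\mathrm{Scal}}{6k}H_1+qH_2$, where

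$$H_1=J\,\big(|z|^2+|z'|^2-z\cdot z'\big),$$

$$H_2=\frac14J'\,(z\cdot z')|z-z'|^2+\frac{k-1}{12}J\,z\cdot z'+\frac{k+2}{24}J\,\big(|z|^2+|z'|^2\big).$$

Write $I_i=\frac12\iint_\Sigma H_i\,(U(z)-U(z'))^2$. We have proved the expansion with

$$\alpha=\delta^{4-k}\,\frac{I+I_1}{6k},\qquad \beta=-\delta^{4-k}\Big(\frac I{24k}+\frac{I_2}{k(k+2)}\Big).$$

By (2.10) with $l=2$, both numbers are $O(\Lambda)$.

The sign of $\alpha$ comes from the inequality $H_1\ge\frac12J(|z|^2+|z'|^2)$. Since $w$ decays faster than any power, each shell $x\le|z|\le2x$ with $C\le x\le\rho/(4\delta)$ contributes at least $cx^{4-k}$ to $I_1$. Summing over dyadic shells and using $I\ge c/\theta$ gives $\alpha\ge c\Lambda$.

Now let $k=4$, and put $v=z'-z$. Up to an error $O(1)$ in $I_1$ and $I_2$, we may restrict to $|z|\ge1$, replace $U(z')-U(z)$ by $\nabla\Gamma(z)\cdot v$, and replace $z\cdot z'$ and $|z'|^2$ by $|z|^2$. We have $\int Jv_1^2=2$ and $\int J'|v|^2v_1^2=-(k+2)$. The coefficient in $I_2$ is therefore proportional to

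$$-\frac{k+2}4+\frac{k-1}6+\frac{k+2}6=\frac{k-4}{12}=0,$$

so $I_2=O(1)$. Likewise,

$$I_1=\int_{1\le|z|\le\rho/\delta}|z|^2|\nabla\Gamma|^2+O(1)=\frac{\log(1/\delta)}{2\pi^2}+O(1).$$

This completes the proof of Theorem 1.2. ∎

## 3 Expansion of the Solution (Theorem 1.3)

Write $V_j=V_{s_j}$. The integral counterpart of (1.1) is

$$L\phi=F=\sum_jF_j,\qquad F_j=V_j(b_j-\phi).$$

Its solution is continuous, and $|\phi|\le1$ by the maximum principle. The next theorem is proved in Section 5.

**Theorem 3.1.** *Under the hypotheses of Theorem 1.3, equation (1.1) has a unique solution with probability tending to one, and*

$$\frac1n\sum_P(u_\delta-\phi)^2=O_P\Big(\frac1{n\delta^k}\Big).$$

It remains to expand $\phi$. Put $q_j=\int F_j$, so that $\sum q_j=0$.

**Step 1: bounds on the sources.** We claim that $b_jF_j\ge0$ and

$$\sum_j|F_j|=|F|\le C\delta^{-2},\qquad |F_j|\le2V_j,\qquad \|F_j\|_1=|q_j|\le C/\tau. \tag{3.1}$$

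All but the last bound follow from $|\phi|\le1$, since labels of opposite classes have disjointly supported potentials.

For the last bound, decrease $\rho$ so that $\operatorname{dist}(\mathcal D_+,\mathcal D_-)>4\rho$. Let $\psi$ minimize $\mathcal E(\psi)+\int V_j(1-\psi)^2$ among functions vanishing outside the ball $B=B(s_j,2\rho)$. Then $(L+V_j)(1-\psi)=0$ in $B$, and the minimum equals $\int V_j(1-\psi)$. The trial function $\Phi_{s_j}/\tau_0$ bounds it by $\tau_0^{-2}\|1-\mathcal R_{s_j}\|_*^2\le C/\tau$.

The function $v=1-b_j\phi\in[0,2]$ satisfies $(L+V_j)v=-\sum_{i\ne j}V_iv\le0$ in $B$. By comparison, $v\le2(1-\psi)$. Hence $|q_j|=\int V_jv\le C/\tau$.

**Step 2: one identity for each label.** Let $h_i=(L+V_i)^{-1}1\ge0$. The function $f^i=V_ih_i$ is a probability density supported within $C\delta$ of $s_i$. Moreover $h_i=\tau(s_i)-\Psi_i$, where $\Psi_i=\mathcal Gf^i$ depends only on $s_i$.

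Pair the equation $(L+V_i)\phi=b_iV_i+\sum_{j\ne i}F_j$ with $h_i$. With $\bar\phi=\int\phi$, this gives

$$\bar\phi=b_i-\tau(s_i)q_i-T_i,\qquad T_i=\sum_{j\ne i}\langle\Psi_i,F_j\rangle. \tag{3.2}$$

**Step 3: interactions.** We show that, uniformly in $i\ne j$,

$$\mathbb E\big|\langle\Psi_i,F_j\rangle-q_jG(s_i,s_j)\big|=o(1/\tau). \tag{3.3}$$

Part 4 of Theorem 2.2 and the gradient bound on $G$ give $\|\Psi_i-G(\cdot,s_i)\|_1\to0$ uniformly. Since $L\Psi_i=f^i-1$,

$$\Psi_i(x)=\frac1{D(x)}\int J_\delta(x,y)\Psi_i(y)\,dy+\delta^2\,\frac{f^i(x)-1}{D(x)}.$$

By (3.1), the second term contributes at most

$$C\delta^2/\tau+C\min(1,\theta)\mathbf 1_{\{|s_i-s_j|\le C\delta\}}$$

to $|\langle\Psi_i,F_j\rangle|$. Its expectation is $o(1/\tau)$, because $\min(1,\theta)\,\delta^k\tau\le C\delta^2\log(1/\delta)$.

On the support of $F_j$, the first term differs from $G(s_j,s_i)$ by at most

$$C\delta^{-k}\int_{|y-s_j|\le C\delta}|\Psi_i(y)-G(s_j,s_i)|\,dy .$$

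The point $s_j$ is independent of $s_i$ and has a bounded density. So the expectation of this quantity is at most $C\sup\|\Psi_i-G(\cdot,s_i)\|_1+C\delta=o(1)$. The deterministic bound $\|F_j\|_1\le C/\tau$ now gives (3.3).

**Step 4: conclusion.** Put $\lambda_i=\tau(s_i)-\tau_0=O(1+\Lambda)$. By (3.3), $\mathbb E|T_i|\le Cm/\tau$. Averaging (3.2) over $i$ and using $\sum b_i=\sum q_i=0$ gives

$$\bar\phi=-\frac1m\sum_i(\lambda_iq_i+T_i). \tag{3.4}$$

Hence $\mathbb E|\bar\phi|\le C(m+\Lambda)/\tau\to0$. Returning to (3.2), we get $\mathbb E|\tau_0q_i-b_i|\to0$ uniformly in $i$.

The variables $\tau_0q_i-b_i$ are bounded, and the variables $G(s_i,s_j)$ are uniformly integrable. We may therefore replace $\tau_0q_j$ by $b_j$ in (3.3) and (3.4). This gives

$$\mathbb E\Big|\tau_0\bar\phi+\frac1m\sum_ib_i\lambda_i+\frac1m\sum_{i\ne j}b_jG(s_i,s_j)\Big|=o(m+\Lambda).$$

Also $\phi-\bar\phi=\sum_j\mathcal GF_j$. By (3.1) and part 4 of Theorem 2.2,

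$$\mathbb E\|\tau_0\mathcal GF_j-b_jG(\cdot,s_j)\|_1=o(1).$$

Inserting the expansion of $\lambda_i$ from Theorem 1.2, we obtain

$$\mathbb E\|\tau_0\phi-mW_S+\kappa_S\|_1=o(m+\Lambda).$$

Since $P$ is independent of $S$, the corresponding empirical mean over $P$ has the same expectation. Finally, Theorem 3.1 bounds the empirical mean of $\tau_0|u_\delta-\phi|$ by

$$O_P\big(\delta^2\tau\,(n\delta^{k+4})^{-1/2}\big)=o_P(1+\Lambda).$$

This proves Theorem 1.3. ∎

**Proof of Theorem 1.1.** We have $\frac1n\sum_P|W_S|=O_P(1)$ and $\kappa_S=O(\Lambda)$. So $\frac1n\sum_P|u_\delta|=O_P((m+\Lambda)/\tau)\to0$.

In (a), the bounds $\alpha\ge c\Lambda$ and $|\beta|\le C\Lambda$ give $\kappa_S\le-c\Lambda$ once the neighborhoods are small. In (c), the last assertion of Theorem 1.2 gives the same inequality. In both cases the empirical mean of $|\tau_0u_\delta+\kappa_S|$ is $o_P(\Lambda)$. Markov's inequality shows that $u_\delta>0$ on all but a vanishing fraction of $P$.

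In (b), Theorem 1.3 gives $\frac1n\sum_P|\tau_0u_\delta/m-W_S|\to0$. If $m\to\infty$, truncating $G$ and computing variances gives $\mathbb E\|W_S-W_\infty\|_1\to0$. So for each $\epsilon>0$, the signs agree on all but a vanishing fraction of $P$ within $\{|W|>\epsilon\}$. The expected volume of $\{0<|W|\le\epsilon\}$ does not depend on $\delta$ and tends to zero with $\epsilon$. This proves the convergence.

The function $W_S$ tends to $\pm\infty$ at the labels of class $\pm$. For $W_\infty$,

$$\langle W_\infty,\nu_+\rangle=-\langle W_\infty,\nu_-\rangle=\tfrac14\big\langle G(\nu_+-\nu_-),\nu_+-\nu_-\big\rangle>0 .$$

In both cases $W$ takes each sign on a set of positive volume. ∎

## 4 Flat Profile and Green's Operator

**Proof of Theorem 2.1.** The symbol of $L_0$ is $\ell(\omega)=\int J(|v|^2)(1-\cos\omega\cdot v)\,dv$. It is bounded with all its derivatives, and it is bounded below outside any neighborhood of 0. It is also an entire function of $|\omega|^2$, equal to $|\omega|^2+O(|\omega|^4)$ near 0. Define

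$$\hat w=\hat f/\ell-\hat\zeta/|\omega|^2 .$$

Both $\hat f$ and $\hat\zeta$ are entire functions of $|\omega|^2$ equal to 1 at the origin, so the poles cancel. All derivatives of $\hat f$ are bounded in $L^2$ and locally uniformly. Thus every Sobolev norm of $\hat w$ is bounded, which is the asserted decay of $w$. Clearly $L_0U=f$, and $\hat U=\hat f/\ell$ when $k\ge3$.

For the second part, put $f_*=N/\int N$, with potential $U_*$. Let $\mathcal H$ be the Hilbert space of radial functions $g$ that vanish where $N=0$ and satisfy $\int g=0$ and $\int g^2/N<\infty$. On $\mathcal H$, the quadratic form of the multiplier $L_0^{-1}=1/\ell$ is comparable to $\|g\|_2^2$. By the Lax–Milgram theorem, there is $g\in\mathcal H$ with

$$\int\frac{gg'}{\theta N}+\langle L_0^{-1}g,g'\rangle=-\langle U_*,g'\rangle\qquad(g'\in\mathcal H).$$

Taking $g'=g$ shows that $\|g\|_2\le C$, independently of $\theta$. So $f=f_*+g$ is admissible, with potential $U=U_*+L_0^{-1}g$. The equation says that $f/(\theta N)+U$ equals a constant $t$ on $\{N>0\}$.

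Integrating this identity against $N$ gives the formula for $t$. Integrating it against $f$ gives $t=\int f^2/(\theta N)+\int fU$, and hence the bound on $\int f^2/(\theta N)$. For $k\ge3$ we have $\int fU\ge c\|f\|_2^2\ge c$, and $\int f^2/(\theta N)\ge c/\theta$. So $t\asymp1+1/\theta$. ∎

**Proof of Theorem 2.2.** In the chart, $Lg(z)=\delta^{-2}\int J^s(z,v)\big(g(z)-g(z+\delta v)\big)dv$, where

$$J^s(z,v)=J\big(\delta^{-2}|X(z+\delta v)-X(z)|^2\big)\,j(z+\delta v).$$

This kernel is supported in $|v|\le3$.

By (2.4), the vector $\int_0^1DX(z+t\delta v)v\,dt$ has tangential part $v+O(r^2)$ and normal part $O(r)$. Replacing $\delta$ by $-\delta$ changes these parts by $O(\delta r)$ and $O(\delta)$. Also $j=1+O(|z|^2)$ and $\nabla j=O(|z|)$. Hence

$$|J^s(z,v)-J(|v|^2)|\le Cr^2,\qquad |J^s(z,v)-J^s(z,-v)|\le C\delta r. \tag{4.1}$$

Write $U_\delta=\Gamma_\delta+\delta^{2-k}w(\cdot/\delta)$. The function $\Gamma_\delta$ equals $\Gamma$ for $|z|\ge\delta$, and its derivatives of order $l=1,2$ are $O(r^{2-k-l})$.

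For $|z|\le\rho/2$, the function $\mathcal R_s-1$ is obtained by applying to $U_\delta$ the operator with kernel $J^s-J$. Expand $\Gamma_\delta$ to second order. Its linear term sees only the odd part of the kernel, so by (4.1) its total contribution is $O(r^{2-k})$. For $|z|\ge\rho/2$, apply (2.1) to $\chi\Gamma$. Bounding the contribution of $w$ directly in both regions, we get

$$|\mathcal R_s|\le Cr^{2-k}+C\delta^{2-k}w^\sharp(z/\delta)\mathbf 1_{\{|z|\le3\rho\}}, \tag{4.2}$$

where

$$w^\sharp(z)=(1+|z|)^2\Big(|w(z)|+\int_{|v|\le3}|w(z+v)|\,dv\Big).$$

All polynomially weighted $L^2$ norms of $w^\sharp$ are bounded. The last term in (4.2) therefore has $L^1$ norm $O(\delta^2)$ and $L^2$ norm $O(\delta^{2-k/2})$. After multiplication by $r$, its $L^2$ norm is $O(\delta^{3-k/2})$. Together with $\int\mathcal R_s=-\int f_\delta(j-1)dz$, this proves part 2.

Outside any fixed ball around $s$, we have $\mathcal R_s\to\mathcal R^0_s$ in $L^2$, by (2.1) and the decay of $w$. Inside a small ball, (4.2) makes the relevant norms small. The convergence of $\Phi_s$ is immediate from Theorem 2.1. This proves part 1.

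Test $L\Phi_s=f_\delta-1+\mathcal R_s$ against a smooth function and pass to the limit. The result is that $-\Delta_{\mathcal M}\Phi_s^0+1-\mathcal R_s^0$ is the Dirac mass at $s$. This proves part 3.

For part 4, choose $f=J/\int J$. Because $|z|$ is exactly the ambient distance from the center of the chart,

$$\frac{J_\delta(\cdot,y)}{D(y)}=\gamma(y)\big(1+L\Phi_y-\mathcal R_y\big),\qquad\gamma=1+O(\delta^2).$$

Every $g\in L^1$ satisfies $g=L(\delta^2g/D)+\int J_\delta(\cdot,y)\,g(y)/D(y)\,dy$. Applying $\mathcal G$ gives

$$\mathcal Gg=\delta^2\,\Pi(g/D)+\int\gamma(y)g(y)\big(\Pi\Phi_y-\mathcal G\mathcal R_y\big)dy .$$

Subtract the representation of $Gg$ from part 3. In operator norm on $L^1$,

$$\|\mathcal G-G\|\le o(1)(1+\|\mathcal G\|)+\sup_y\|(\mathcal G-G)\mathcal R_y^0\|_1 .$$

For smooth $\psi$, we have $(\mathcal G-G)\psi=\mathcal G(\Pi\psi-LG\psi)$, which has norm $o(1)\|\mathcal G\|$ by (2.1). The family $\{\mathcal R^0_y\}$ is compact in $L^1$, so it has finite $\epsilon$-nets of smooth functions. It follows that $\|\mathcal G-G\|\le o(1)(1+\|\mathcal G\|)$.

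Thus $\|\mathcal G\|$ stays bounded and $\|\mathcal G-G\|\to0$. Symmetry gives the same conclusion on $L^\infty$, and interpolation gives it on $L^2$. ∎

## 5 Sampling Error

We prove Theorem 3.1 by estimating the sampling residual in the dual energy norm, an approach also used for eigenvectors in [8]. Let $L_n$ and $\langle\cdot,\cdot\rangle_n$ be the versions of $L$ and $\langle\cdot,\cdot\rangle$ in which volume is replaced by the empirical measure of $P$. Put $V=\sum V_j$ and $e=u_\delta-\phi$. Dividing (1.1) by $\sigma n\delta^{k+2}$ shows that

$$(L_n+V)e=\varrho:=L\phi-L_n\phi,\qquad\text{so}\qquad B:=\langle(L_n+V)e,e\rangle_n=\langle\varrho,e\rangle_n .$$

**Cells.** Partition $\mathcal M$ into the Voronoi cells $\Omega_a$ of a maximal $c\delta$-separated set. Choose $c$ so small that both kernels are bounded below between points of equal or touching cells. Write $a\sim a'$ if the cells are within $C_0\delta$ of each other, where $C_0\delta$ exceeds the range of both kernels.

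With probability at least $1-C\delta^{-k}\exp(-cn\delta^k)\to1$, every cell contains between $\frac12n|\Omega_a|$ and $2n|\Omega_a|$ points of $P$. On this event the graph is connected and $V\not\equiv0$ on $P$, so (1.1) is uniquely solvable.

Let $e_a$ be the mean of $e$ over $P\cap\Omega_a$, and let $\bar e$ be the corresponding step function on $\mathcal M$. Let $m_a$ count the labels in $\Omega_a$. Jensen's inequality and chaining through boundedly many touching cells give

$$\delta^{-2}\|e-\bar e\|_n^2+\delta^{k-2}\sum_{a\sim a'}(e_a-e_{a'})^2+\theta\delta^{k-2}\sum_am_ae_a^2\le CB. \tag{5.1}$$

In particular, $\mathcal E(\bar e)\le CB$.

Put $t_a=\delta^{k-2}\min\big(1,\theta\sum_{a'\sim a}m_{a'}\big)$. Comparing $e_a$ with the mean on a neighboring cell that has the most labels, we deduce from (5.1) that $\sum t_ae_a^2\le CB$. By (3.1),

$$|F|\le C\delta^{-k}t_a\ \text{ on }\Omega_a,\qquad \mathcal E(\phi)=\langle F,\phi\rangle\le\|F\|_1\le Cm/\tau. \tag{5.2}$$

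**The residual.** Let $H(x,y)=\delta^{-2}J_\delta(x,y)(\phi(x)-\phi(y))$, so that $\iint H^2\le C\delta^{-k-2}\mathcal E(\phi)$. Define

$$\xi_a=\frac1n\sum_{P\cap\Omega_a}F-\int_{\Omega_a}F,\qquad Y_{aa'}=\iint_{\Omega_a\times\Omega_{a'}}H-\frac1{n^2}\sum_{x\in P\cap\Omega_a}\ \sum_{y\in P\cap\Omega_{a'}}H(x,y).$$

Since $H$ is antisymmetric,

$$B=\langle\varrho,e-\bar e\rangle_n+\sum_ae_a\xi_a+\frac12\sum_{a\sim a'}(e_a-e_{a'})Y_{aa'} .$$

The Cauchy–Schwarz inequality and (5.1) give $B\le CZ$, where

$$Z=\delta^2\|\varrho\|_n^2+\sum_{t_a>0}\frac{\xi_a^2}{t_a}+\delta^{2-k}\sum_{a\sim a'}Y_{aa'}^2 .$$

Conditionally on $S$, the function $\phi$ is deterministic. The variance formulas for sample means and U-statistics give

$$\mathbb E\|\varrho\|_n^2\le\frac Cn\iint H^2,\qquad \mathbb E\xi_a^2\le\frac1n\int_{\Omega_a}F^2,\qquad \mathbb EY_{aa'}^2\le C\Big(\frac{\delta^k}n+\frac1{n^2}\Big)\iint_{\Omega_a\times\Omega_{a'}}H^2 .$$

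These bounds include the bias of relative size $1/n$ from the vanishing diagonal of $H$. With (5.2), they give

$$\mathbb E[Z\mid S]\le\frac{Cm}{\tau\,n\delta^k}. \tag{5.3}$$

**Coercivity.** Let $\nu=\frac1m\sum_am_a\mathbf 1_{\Omega_a}/|\Omega_a|$. By (5.1),

$$\langle\nu,\bar e\rangle^2\le\frac1m\sum_am_ae_a^2\le C\,\frac\tau m\,B .$$

Expand $\nu$ as a sum over the independent labels, and separate diagonal from off-diagonal terms. The bound on $G$ gives

$$\mathbb E\big(\langle\nu,G\nu\rangle+\delta^2\|\nu\|_2^2\big)\le C(\tau/m+1)\le C\tau/m .$$

The second inequality in (2.2) now yields $(\int\bar e)^2=O_P(\tau/m)\,B$. The first inequality in (2.2) and (5.1) then give $\|e\|_n^2=O_P(\tau/m)\,B$. Combining this with $B\le CZ$ and (5.3) proves Theorem 3.1. ∎

## 6 Discussion and Future Works

For uniform data and balanced labels, the sign of WNLL remains informative well after its values have degenerated. The labels produce a signal of size $m/\tau$, and curvature produces a shift of size up to $\Lambda/\tau$. Comparing the two gives the thresholds $\mu\asymp\delta^4|P|/|S|$ and $|S|\asymp\delta^{4-k}$, with a logarithm in dimension four. The usual weight $|P|/|S|$ attains the best order of labels that any scalar weight can guarantee.

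The positive statement is weaker in kind than the estimate of [14]. It concerns signs on most of the data, and its limit is a Poisson classifier rather than the harmonic extension. Its proof uses uniform density and exact balance in an essential way. We have not treated the range $m\gtrsim\tau$, and we do not claim that the condition on $n$ is sharp.

The lower bound concerns the decision rule $\operatorname{sign}u_\delta$, and it is not information-theoretic. Section 3 shows that the curvature term is carried by the mean of $\phi$, which supports the recentering advocated in [4]. It would be interesting to know whether label-dependent weights, computed from a small neighborhood of each label, can cancel this term instead.
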